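\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\rr{\mathbb R}
\def\zz{\mathbb Z}
\def\nn{\mathbb N}
\def\eps{\varepsilon}
\def\ii{\mathrm i}
\def\xin{X^{\mathrm{in}}}
\def\kopt{k_{\mathrm{opt}}}
\def\dist{\operatorname{dist}}
\def\inte{\operatorname{int}}
\def\Id{\operatorname{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{The Smallest Overshoot of Quadratic Lyapunov Stopping Ranks\\
for Convex Maximization over Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how closely a quadratic Lyapunov function can locate the time at which a convex quadratic objective peaks along a stable discrete-time linear system. Adj\'e associates a stopping rank with each Lyapunov matrix and minimizes it over all such matrices. We prove that the minimized rank exceeds the peak time by an amount that no choice of the data can avoid, and we construct systems that match this amount. Suppose that the dimension is $d\ge2$, the spectral radius is $e^{-\eps}$ with $0<\eps\le1$, and the maximum is positive and first reached at time $N\ge1$. Up to factors depending only on $d$, the smallest possible excess is
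\[
1+\eps^{-1}\ln\bigl(1+(\eps N)^{\beta_d}\bigr),\qquad
\beta_d=\max\{2^{\lfloor d/2\rfloor},\,d-\tfrac12\}.
\]
When $\eps N$ is fixed and $N$ grows, the least dimension in which the rank can be exact for a convex objective is $(2+o(1))\log_2\log_2N$.
\end{abstract}

\section{Introduction}
We consider the maximization of a quadratic function over the values reachable by a stable linear system from a polytope. This problem occurs in the analysis of transient peaks and in safety verification. It consists of one quadratic program for each time step, so an exact method has to know when to stop. Adj\'e~\cite{adje}, extending~\cite{adjediag}, computes a safe stopping rank from any solution of the discrete Lyapunov inequality. He then minimizes the rank over these solutions, to bring it as close as possible to the peak time $\kopt$. On his running example, a Jordan block of order two, the minimized ranks that he reports stay near $2\kopt$ as the spectral radius approaches one. We ask whether such a loss belongs to the example or to the method.

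Our standing assumptions are that the objective is convex (possibly linear), that its maximum is positive, and that the spectral radius lies in $[1/e,1)$. Section~\ref{comparison} shows that convexity cannot be dropped. Affine systems reduce to linear ones by a translation~\cite{adje}.

The closest earlier work concerns the height of the peak. Li and Zhou~\cite{lizhou} show that the best quadratic Lyapunov bound on $\sup_k\|A^k\|$ loses a factor of at most $2(d-1)$, and that this is sharp. Theirs is a worst-case result, whereas we seek a loss in time that is present in \emph{every} instance. Ossareh and Kolmanovsky~\cite{ok} bound the admissibility index of a constrained system by Lyapunov level sets and assess the conservatism numerically. Ahmadi and G\"unl\"uk~\cite{ag} give a related bound on a number of iterations. Adj\'e~\cite{adjeseq} proves that an abstract class of upper bounds, not tied to Lyapunov matrices, contains one that returns the maximizer itself. We know of no earlier lower bound on the minimized rank, valid for all convex instances, beyond the bound $\kopt+1$ of~\cite{adje}.

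Our contribution is such a bound, together with matching examples (Theorem~\ref{main}). In a fixed dimension, when the peak time is comparable to the relaxation time $1/\eps$, the rank always exceeds $\kopt$ by a fixed proportion. The best possible proportion is doubly exponentially small in the dimension, so that a dimension of about $2\log_2\log_2\kopt$ is necessary and sufficient for an exact rank to be possible (Corollary~\ref{exact}). The reason is that a nearly exact rank forces a rescaled orbit to keep its norm while moving away from its starting point like the square root of time. Such an orbit behaves like a sum of $\lfloor d/2\rfloor$ plane rotations, and each rotation can imitate a square root on a limited range of scales only.

Section~\ref{background} recalls the rank, two classical tools and the running example. Section~\ref{results} states the main results. Section~\ref{lower} proves the lower bound and Section~\ref{examples} builds the examples. Section~\ref{comparison} treats concave objectives and admissible sets, and Section~\ref{conclusion} concludes.

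\section{Background}
\label{background}
\subsection{Problem Formulation}
An \emph{instance} consists of a real $d\times d$ matrix $A$, a polytope $\xin\subset\rr^d$ and a function $f(u)=u^\intercal Qu+q^\intercal u$ with $Q$ symmetric. We write
\[
\nu_k=\max_{x\in\xin}f(A^kx),
\]
and we always assume that $d\ge2$, that $\rho(A)=e^{-\eps}$ with $0<\eps\le1$, and that some $\nu_k$ is positive. As $\nu_k\to0$, the sequence has a smallest maximizer $\kopt$. The instance is \emph{convex} if $Q\succeq0$.

A \emph{certificate} is a pair $(P,t)$ with $P$ Hermitian, $P\succ0$, $P-A^\intercal PA\succ0$, $t\ge0$ and $tP\succeq Q$. Let $\|A\|_P<1$ be the operator norm induced by $\|u\|_P=\sqrt{u^*Pu}$, and put
\[
\mu(P)=\max_{x\in\xin}x^\intercal Px,\qquad
H_{P,t}(z)=t\mu(P)z^2+\sqrt{\mu(P)\,q^\intercal P^{-1}q}\;z .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{fH}
f(u)\le H_{P,t}\bigl(\|u\|_P/\sqrt{\mu(P)}\bigr)\qquad(u\in\rr^d).
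\end{equation}
For $\nu_k>0$, the stopping rank of~\cite{adje} is
\[
\mathbf K(k,P,t)=\min\{j\in\nn: H_{P,t}(\|A\|_P^j)<\nu_k\}.
\]
By~\eqref{fH}, all terms from this rank on are smaller than $\nu_k$. The rank is smallest at $k=\kopt$. We define the \emph{overshoot} of the instance as
\[
\min_{(P,t)}\mathbf K(\kopt,P,t)-\kopt .
\]
It is a positive integer. We say that the rank is \emph{exact} when the overshoot is $1$.

\begin{problem}
Estimate $W_d(N,\eps)$, the smallest overshoot of a convex instance of dimension $d$ with $\rho(A)=e^{-\eps}$ and $\kopt=N$.
\end{problem}

We write $W_d^{\rr}(N,\eps)$ for the same minimum restricted to matrices with real spectrum. Throughout, $m=\lfloor d/2\rfloor$ and $\kappa=\eps N$. The letter $C$ denotes absolute constants, and $c_d,C_d,\kappa_d$ denote positive constants depending only on $d$. Their values may change between occurrences. We write $a\asymp_d b$ for $c_db\le a\le C_db$.

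\subsection{Two Classical Tools}
\paragraph{Gauss quadrature \cite[Section 1.4]{gautschi}.}
Let $\sigma$ be a finite positive measure with infinite support in a compact interval $I$, and let $p\ge1$. Let $\pi_p$ be the monic polynomial of degree $p$ with least norm in $L^2(\sigma)$. Its zeros $\psi_1,\dots,\psi_p$ are simple and lie in $I$. There are positive weights $w_i$ of sum $\sigma(I)$ such that every real $F\in C^{2p}(I)$ satisfies
\begin{equation}
\label{gauss}
\Bigl|\int_I F\,d\sigma-\sum_iw_iF(\psi_i)\Bigr|
\le\frac{\max_I|F^{(2p)}|}{(2p)!}\int_I\pi_p^2\,d\sigma .
\end{equation}

\paragraph{H\aa stad's transference theorem \cite{hastad}.}
Let $\Lambda$ be a lattice of full rank in $\rr^p$ and let $u\notin\Lambda$. The dual lattice contains a vector $v\ne0$ such that
\begin{equation}
\label{hastad}
\dist(\langle u,v\rangle,\zz)\ge\frac{|v|\,\dist(u,\Lambda)}{6p^2+1}.
\end{equation}

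\subsection{Running Example}
The running example of~\cite{adje} is
\[
A=\gamma\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
\xin=[-1,1]^2,\qquad f(u)=u_1^2,\qquad \nu_k=\gamma^{2k}(k+1)^2 .
\]
There, a minimization over diagonal matrices $P$ gives the rank $38$ for $\gamma=e^{-1/20}$, where $\kopt=19$. It gives $2220$ for $\gamma=0.9991$, where $\kopt=1110$. No other certificate improves these values by more than two.

\begin{proposition}
\label{running}
In the running example, if $N=\kopt\ge3$, then $\mathbf K(N,P,t)\ge2N-2$ for every certificate.
\end{proposition}
\begin{proof}
Put $r=\|A\|_P$, $z=\gamma/r$ and $E=e_1e_2^\intercal$. In a suitable $P$-orthonormal basis, $A/r=z\Id+zE$ is triangular, with an off-diagonal entry of modulus $z\|E\|_P$. Since $A/r$ is a contraction, $z\|E\|_P\le1-z^2$. Also $1\le t\|e_1\|_P^2=t\|Ee_2\|_P^2\le t\mu(P)\|E\|_P^2$. Hence
\[
\sqrt{H_{P,t}(r^{2N-3})}\ge\frac{\gamma^{2N-3}}{z^{2N-4}(1-z^2)}
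\ge\gamma^{2N-3}\frac{(N-1)^{N-1}}{(N-2)^{N-2}} .
\]
From $\nu_N>\nu_{N-1}$ we get $\gamma>N/(N+1)$. Bernoulli's inequality then gives
\[
\sqrt{\frac{H_{P,t}(r^{2N-3})}{\nu_N}}
\ge\frac{N-1}{N}\Bigl(1+\frac{2}{(N+1)(N-2)}\Bigr)^{N-2}
\ge\frac{(N-1)(N+3)}{N(N+1)}\ge1 .\qedhere
\]
\end{proof}

\section{The Smallest Overshoot}
\label{results}
Let $\beta_d=\max\{2^m,d-\frac12\}$. It equals $2^m$, except that $\beta_3=5/2$ and $\beta_5=9/2$.

\begin{theorem}
\label{main}
Let $d\ge2$, $N\ge1$, $0<\eps\le1$ and $\kappa=\eps N$.
\begin{enumerate}
\item If $\kappa\le1$, then, with an absolute constant $C$,
\[
\eps^{-1}\bigl(\kappa/d^{C}\bigr)^{\beta_d}\le W_d(N,\eps)\le1+\eps^{-1}(C\kappa)^{\beta_d}.
\]
\item For all $\kappa$, $\;W_d(N,\eps)\asymp_d1+\eps^{-1}\ln(1+\kappa^{\beta_d})$.
\item If $d\ge3$ and $\kappa\le\kappa_d$, then $W_d^{\rr}(N,\eps)\asymp_d1+\eps^{-1}\kappa^{d-1/2}$.
\end{enumerate}
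\end{theorem}

The lower bounds apply to every instance of the class considered and to every certificate. The upper bounds come from particular instances, which have a linear objective and a single initial point.

\begin{corollary}
\label{exact}
\begin{enumerate}
\item Fix $d\ge2$. For small $\eps$, the largest $N$ with $W_d(N,\eps)=1$ satisfies $N\asymp_d\eps^{-1+1/\beta_d}$.
\item Fix $\kappa>0$. As $N\to\infty$, the least $d$ with $W_d(N,\kappa/N)=1$ is $(2+o(1))\log_2\log_2N$.
\end{enumerate}
\end{corollary}

In the running example $\kappa\to1$ as $\gamma\to1$. Theorem~\ref{main} shows that, in this regime, an overshoot proportional to $\kopt$ is common to all convex instances of a given dimension.

\section{A Lower Bound for Every Lyapunov Matrix}
\label{lower}
We prove the lower bound in a geometric form, for the first exit of an orbit from a convex set.

\begin{theorem}
\label{geom}
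Let $|\cdot|$ be a Euclidean norm on $\rr^d$, $d\ge2$. Let $A$ be a real matrix with operator norm at most $r<1$ and $\rho(A)=e^{-\eps}$, $0<\eps\le1$. Let $\mathcal C$ be convex, $|x|\le1$, and let $N\ge1$ and $K$ be integers such that
\[
A^kx\in\mathcal C\ \ (0\le k<N),\qquad A^Nx\notin\inte\mathcal C,\qquad
\{u:|u|\le r^K\}\subset\inte\mathcal C .
\]
Put $\Delta=K-N$ and $\kappa=\eps N$. Then:
\begin{enumerate}
\item $\eps\Delta\ge\bigl(\min\{1,\kappa\}/d^C\bigr)^{\beta_d}$;
\item if $d\ge3$ and $A$ has real spectrum, the same holds with $d-\frac12$ in place of $\beta_d$;
\item if $\kappa\ge1$, then $\eps\Delta\ge c_d\ln(1+\kappa)$.
\end{enumerate}
\end{theorem}

We keep these hypotheses for the whole section. Since $|A^Nx|\le r^N$, we have $\Delta\ge1$. The hypotheses survive a small increase of $r$, so we may assume that $T=A/r$ has norm less than $1$. We write
\[
r=e^{-s},\qquad x_k=T^kx,\qquad \eta^2=2s\Delta ,
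\]
and note that $0<s<\eps$. In this section $a\lesssim b$ means $a\le d^{Cd}b$.

\subsection{The Rescaled Orbit and Its Spectral Measure}
\begin{lemma}
\label{orbit}
We have $1\ge|x|^2\ge|x_N|^2\ge1-\eta^2$. For $0\le k\le k+j\le N$,
\[
|x_{k+j}-x_k|\ge\max\bigl\{\sqrt{1-r^{2j}}-\eta,\ (1-r^j)r^\Delta\bigr\}.
\]
\end{lemma}
\begin{proof}
By separation, there is a unit vector $y$ with $\langle u,y\rangle\le\langle A^Nx,y\rangle$ for all $u\in\mathcal C$. Put $v_k=\langle x_k,y\rangle$. The choices $u=r^Ky$ and $u=A^{N-j}x$ give
\[
v_N\ge r^\Delta,\qquad v_{N-j}\le r^jv_N .
\]
Thus $|x_N|^2\ge r^{2\Delta}\ge1-\eta^2$ and $|x_N-y|^2\le2-2r^\Delta\le\eta^2$. Since $|x_{N-j}|\ge|x_N|\ge v_N$,
\[
|x_{N-j}-y|^2\ge v_N^2+1-2r^jv_N\ge1-r^{2j}.
\]
Moreover $|x_N-x_{N-j}|\ge v_N-v_{N-j}\ge(1-r^j)r^\Delta$. This proves the claim for $k=N-j$. The general case follows from $x_N-x_{N-j}=T^{N-k-j}(x_{k+j}-x_k)$.
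\end{proof}

Let $D=(\Id-T^*T)^{1/2}$, with the adjoint taken for $|\cdot|$. Then $|u|^2=\sum_{k\ge0}|DT^ku|^2$ for all $u$. On the unit circle $z=e^{\ii\phi}$, define
\[
Y(z)=\sum_{k\ge0}z^kDx_k,\qquad d\sigma=|Y(z)|^2\frac{d\phi}{2\pi},\qquad
\Psi(j)=\int|z^j-1|^2\,d\sigma .
\]
The measure $\sigma$ is the spectral measure of $x$ in the Sz.-Nagy dilation of $T$. Its mass is $|x|^2\le1$, and it is invariant under conjugation. Its density has finitely many zeros, since $Y$ is rational and nonzero. Parseval's identity gives
$|x_j-x|^2=\sum_{k\ge0}|Dx_{k+j}-Dx_k|^2\le\Psi(j)$.
As $1-e^{-2u}\ge u/2$ on $[0,1]$, Lemma~\ref{orbit} yields
\begin{equation}
\label{sqrt}
sj\le4\Psi(j)+4\eta^2\qquad(0\le j\le N,\ sj\le1).
\end{equation}

We now bound $\Psi$ from above. In Lemmas~\ref{master}--\ref{gap}, $n$ is an integer with $2d\le n\le N$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $T$, and put
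\[
\omega_i(z)=\min\{1,n|z-\lambda_i|\},\qquad\omega=\omega_1\cdots\omega_d .
\]
The next lemma is in the spirit of Pt\'ak's critical exponent theorem~\cite{ptak}. Its proof averages recurrences with long steps, a known device for exponential sums that appears for instance in~\cite[Lemma B.1]{lizhou}.

\begin{lemma}
\label{master}
We have $\int\omega^2d\sigma\lesssim\eta^2$, and $\omega^2|Y|^2\lesssim n\eta^2$ on the unit circle.
\end{lemma}
\begin{proof}
Let $l=\lfloor n/d\rfloor\ge n/(2d)$. Take $l_1,\dots,l_d\in\{1,\dots,l\}$, of sum $L\le n$, and put $g(z)=\prod_i(1-(\lambda_iz)^{l_i})$. For $k\ge L$, the coefficient of $z^k$ in $gY$ is
$DT^{k-L}\prod_i(T^{l_i}-\lambda_i^{l_i}\Id)x$.
It vanishes by the Cayley--Hamilton theorem. Hence $gY$ is the part of degree less than $n$ of $g(z)\sum_{k<n}z^kDx_k$. Now $|g|\le2^d$ and $\sum_{k<n}|Dx_k|^2=|x|^2-|x_n|^2\le\eta^2$. Therefore
\[
\int|g|^2d\sigma\le4^d\eta^2,\qquad|gY|^2\le4^dn\eta^2 .
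\]
The average of $|g|^2$ over all $(l_i)$ is $\prod_iw(\lambda_iz)$, where $w(\zeta)=\frac1l\sum_{k=1}^l|1-\zeta^k|^2$.

Let $|\zeta|\le1$ and $\delta=|1-\zeta|$. If $l\delta\ge4$, then $w(\zeta)\ge|1-\frac1l\sum_k\zeta^k|^2\ge(1-\frac2{l\delta})^2\ge\frac14$. If $l\delta<4$, then for $k\le\lceil l/4\rceil$ we have $|1-\zeta^k|\ge\delta(k-\delta k(k-1)/2)\ge\delta k/2$, so $w(\zeta)\ge(l\delta)^2/768$. In both cases $w(\zeta)\ge\min\{1,n\delta\}^2/(3072d^2)$. Finally $|1-\lambda_iz|=|z-\overline{\lambda_i}|$ and the spectrum is closed under conjugation. Thus $\omega(z)^2\lesssim\prod_iw(\lambda_iz)$.
\end{proof}

\subsection{Two Upper Bounds on the Displacement}
The first bound compares the orbit with $m$ plane rotations. Their angles are Gauss nodes of $\sigma$, which need not be arguments of eigenvalues.

\begin{lemma}
\label{rot}
There are $\theta\in\rr^m$ and $0\le B\lesssim1$ such that
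\[
\Psi(2j)\le4\pi^2\dist(j\theta,\zz^m)^2+B\eta^2\qquad(j\in\nn,\ 2j\le n).
\]
If the spectrum is real, then also $\dist(\theta,\zz^m)\le\sqrt m/n$.
\end{lemma}
\begin{proof}
Let $\phi_i=\arg\lambda_i$, with $\arg0=0$. The point $e^{\ii\phi_i}$ is a point of the circle nearest to $\lambda_i$. So $|z-\lambda_i|\ge\frac12|z-e^{\ii\phi_i}|$, which is at least $1/\pi$ times the arc distance from $\phi$ to $\phi_i$. Let $\Omega$ be the union of the arcs $[\phi_i-\pi/n,\phi_i+\pi/n]$. Then $\omega_i=1$ outside the $i$th arc, and $\omega=1$ outside $\Omega$.

Let $I$ be a component of $\Omega$, containing $p$ of the $\phi_i$ counted with multiplicity. Its length is at most $2\pi d/n\le\pi$, and we identify it with a real interval. On $I$,
\[
\omega\ge\prod_{\phi_i\in I}\frac{n|\phi-\phi_i|}{2\pi d}.
\]
By minimality, the polynomial $\pi_p$ of $\sigma|_I$ satisfies $n^{2p}\int_I\pi_p^2d\sigma\lesssim\int_I\omega^2d\sigma$. Take $F(\phi)=|e^{2\ii j\phi}-1|^2=2-2\cos2j\phi$, for which $|F^{(2p)}|\le2n^{2p}$. By~\eqref{gauss}, the $p$-point Gauss rule integrates $F$ on $I$ with error $\lesssim\int_I\omega^2d\sigma$. Outside $\Omega$ we have $F\le4\omega^2$. We add these estimates and use Lemma~\ref{master}:
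\[
\Psi(2j)\le\sum_{i=1}^dw_iF(\psi_i)+B\eta^2,\qquad w_i>0,\quad\sum_iw_i\le1 .
\]
The $d$ nodes $\psi_i\in\Omega$ are distinct and do not depend on $j$. As $\sigma$ and $\Omega$ are invariant under $\phi\mapsto-\phi$, so is the set of nodes. Hence at most $m$ nodes lie in $(0,\pi)$. Call them $\pi\theta_1,\pi\theta_2,\dots$, and complete $\theta$ by zeros. Then $F(0)=F(\pi)=0$ and $F(\pm\pi\theta_i)=4\sin^2(\pi j\theta_i)\le4\pi^2\dist(j\theta_i,\zz)^2$, which proves the bound. For a real spectrum, every node is within $\pi/n$ of $0$ or $\pi$.
\end{proof}

The second bound applies when the eigenvalues of $T$ stay away from the circle.

\begin{lemma}
\label{gap}
Suppose that $|\lambda_i|\le1-\tau/n$ for all $i$, where $0<\tau\le1$. Then:
\begin{enumerate}
\item $|x|^2\lesssim\eta^2\tau^{1-2d}$;
\item there are $\alpha,\alpha'\ge1$ with $\alpha\le\tau^{1-2m}$ and $\alpha\alpha'\le\tau^{3-2d}$ such that
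$\Psi(j)\lesssim\eta^2(\alpha+\alpha'j^2/n^2)$
for all even $j\ge0$. If the spectrum is real, we can take $\alpha=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $S$ of $p$ indices put $\omega_S=\prod_{i\in S}\omega_i$. We claim that
\begin{equation}
\label{drop}
\int(\omega/\omega_S)^2d\sigma\lesssim\eta^2\tau^{-(2p-1)_+},
\end{equation}
where $u_+=\max\{u,0\}$. For $p=0$ this is Lemma~\ref{master}. For $p\ge1$, since $n|z-\lambda_i|\ge\tau$,
\[
\omega_S^{-2}\le\max_{i\in S}\omega_i^{-2p}\le1+\tau^{2-2p}n^{-2}\sum_{i\in S}|z-\lambda_i|^{-2}.
\]
The mean of $|z-\lambda_i|^{-2}$ on the circle is $(1-|\lambda_i|^2)^{-1}\le n/\tau$. The two bounds of Lemma~\ref{master} now give~\eqref{drop}. The case $p=d$ is the first statement.

Put $\xi=n\operatorname{Im}z$ and $\xi_i=n\operatorname{Im}\lambda_i$. At most $m$ of the $\xi_i$ are positive. So there is $R\in\{1,3,\dots,2m+1\}$ such that no $|\xi_i|$ lies in $(R-1,R+1)$. Let $S_0=\{i:|\xi_i|\le R-1\}$ and $S_1=\{i:\xi_i\ge R+1\}$. Their sizes satisfy $p_0+2p_1=d$. By symmetry it suffices to integrate over $\xi\ge0$.

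Where $\xi\ge R$, we have $\omega=\omega_{S_1}$, so $|z^j-1|\le2\omega/\omega_{S_1}$.

Where $0\le\xi\le R$, we have $\omega=\omega_{S_0}$. As $j$ is even, $|z^j-1|\le\frac j2|z^2-1|=j\xi/n$. If $S_0$ is empty, put $S=\emptyset$. Otherwise $S_0$ contains an index $b$ with $\xi_b\le0$, hence $\omega_b\ge\min\{1,\xi\}\ge\xi/R$, and we put $S=S_0\setminus\{b\}$. In both cases $|z^j-1|\le R(j/n)\,\omega/\omega_S$.

By~\eqref{drop}, the bound on $\Psi$ holds with $\alpha=\tau^{-(2p_1-1)_+}$ and $\alpha'=\tau^{-(2p_0-3)_+}$. We have $p_1\le m$, and $p_1=0$ for a real spectrum. The sum $(2p_1-1)_++(2p_0-3)_+$ equals $2d-3$ if $p_1=0$. Otherwise it is at most $2p_1-1+2p_0=2d-2p_1-1\le2d-3$.
\end{proof}

\subsection{Rotations That Escape Like a Square Root}
The exponent $2^m$ comes from the following Diophantine statement.

\begin{lemma}
\label{dioph}
Let $m\ge1$, $\Gamma_0=12(m+1)^2+2$ and $\Gamma=\Gamma_0\sqrt{m+1}$. Let $\theta\in\rr^m$, and let $a,M>0$ and $J\ge1$ be reals with $aM\le1$. If $\dist(k\theta,\zz^m)^2\ge ak$ for all integers $k\in[J,M]$, then
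\[
aJ\ge\Bigl(\frac{aM}{32\Gamma^4}\Bigr)^{2^m}.
\]
\end{lemma}
\begin{proof}
We may assume $\theta\in[-\frac12,\frac12]^m$. For $h=(h_0,h')\in\rr\times\rr^m$ put $L(h)=h_0+\langle h',\theta\rangle$.

\emph{Step 1: an integer vector at each scale.} We show that for each real $j\in[\Gamma J,M/2]$ there is a nonzero $h\in\zz^{m+1}$ with
\begin{equation}
\label{scale}
\Gamma^{-1}\sqrt{a/j}\;|h|\le|L(h)|\le\Gamma/j .
\end{equation}
Consider the lattice $\Lambda=\{(k/j,(k\theta-w)/\sqrt{aj}):k\in\zz,\ w\in\zz^m\}$ and the point $u=(1,0)$. If $|k/j-1|<\frac12$, then $k\in[J,M]$ and $|k\theta-w|^2/(aj)\ge k/j>\frac12$. Hence $\dist(u,\Lambda)\ge\frac12$. The dual lattice consists of the vectors $v=(jL(h),-\sqrt{aj}\,h')$ with $h\in\zz^{m+1}$. By~\eqref{hastad}, some $h\ne0$ satisfies $|v|\le\Gamma_0\min\{\frac12,j|L(h)|\}$. Thus
\[
|L(h)|\le\Gamma_0/(2j)\le\tfrac12,\qquad\sqrt{a/j}\,|h'|\le\Gamma_0|L(h)| .
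\]
The first inequality forces $h'\ne0$, and then $|h_0|\le\frac12+\frac12\sqrt m|h'|\le\sqrt m|h'|$. So $|h|\le\sqrt{m+1}\,|h'|$, and~\eqref{scale} follows.

\emph{Step 2: independent vectors.} Start from $j_1=M/2$, $V_0=\{0\}$ and $\ell_0=0$. As long as $j_i\ge\Gamma J$, let $h^{(i)}$ satisfy~\eqref{scale} at scale $j_i$. Put $V_i=V_{i-1}+\rr h^{(i)}$, let $\ell_i$ be the norm of $L$ restricted to $V_i$, and define $j_{i+1}$ by
\[
\sqrt{a/j_{i+1}}=2\Gamma\ell_i .
\]
By~\eqref{scale}, $j_{i+1}\le j_i/4$, so the scales stay below $M/2$. Also $L(h^{(i)})\ne0$ and $|L(h^{(i)})|\ge2\ell_{i-1}|h^{(i)}|$. Hence $h^{(i)}\notin V_{i-1}$ and $\ell_i\ge2\ell_{i-1}$.

Let $h^\perp$ be the component of $h^{(i)}$ orthogonal to $V_{i-1}$, and let $g_i=|h^\perp|$. Then $|L(h^\perp)|\le\frac32|L(h^{(i)})|$ and $\ell_i^2=\ell_{i-1}^2+L(h^\perp)^2/g_i^2$. It follows that
\begin{equation}
\label{ell}
\ell_i\le\frac{2\Gamma}{j_ig_i}.
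\end{equation}
With $b_i=aj_i/(16\Gamma^4)$, this gives $b_{i+1}\ge(b_ig_i)^2$. Put $G_i=g_1\cdots g_i$ and $G_0=1$. The number $G_i^2$ is the Gram determinant of independent integer vectors, so $G_i\ge1$. By induction,
\[
b_{i+1}\ge b_1^{2^i}G_{i-1}^4g_i^2\ge b_1^{2^i}G_i^2 .
\]

\emph{Step 3: conclusion.} Note that $b_1=aM/(32\Gamma^4)\le1$. If $j_{i+1}<\Gamma J$ for some $0\le i\le m$, then $aJ\ge b_{i+1}\ge b_1^{2^m}$. Otherwise $V_{m+1}=\rr^{m+1}$, so $\ell_{m+1}\ge1$. Then~\eqref{ell} gives $j_{m+1}\le2\Gamma/g_{m+1}\le2\Gamma G_m$. Thus $b_1^{2^m}G_m^2\le b_{m+1}\le aG_m$, and $aJ\ge a\ge b_1^{2^m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{geom}}
\begin{proof}[Proof of statements 1 and 2]
Let $n=\min\{N,\lfloor1/\eps\rfloor\}$, so that $\frac12\min\{1,\kappa\}\le\eps n\le1$ and~\eqref{sqrt} holds for $j\le n$. Let $\beta$ be the exponent in the statement. Since $\beta\ge d/2$, a factor $d^{Cd}$ can be absorbed in the base. It therefore suffices to prove $\eps\Delta\gtrsim(\eps n/d^C)^\beta$. If $n<2d$, this follows from $\Delta\ge1$. We assume $n\ge2d$.

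\emph{Case $s\ge\eps/2$.} Take $\theta$ and $B$ from Lemma~\ref{rot}. Put $J=8(B+1)\Delta$ and $a=s/(16\pi^2)$. Inequality~\eqref{sqrt} at $2j\le n$ gives $2sj\le16\pi^2\dist(j\theta,\zz^m)^2+sJ$. Hence
\begin{equation}
\label{escape}
\dist(j\theta,\zz^m)^2\ge aj\qquad\text{for all integers }j\in[J,n/2].
\end{equation}
Lemma~\ref{dioph} with $M=n/2$ yields $s\Delta\gtrsim(sn/d^C)^{2^m}$. This proves statement 1.

For a real spectrum take $j=\lceil J\rceil\lesssim\Delta$. Either $j>n/2$, or~\eqref{escape} and Lemma~\ref{rot} give $aj\le mj^2/n^2$. In both cases $\eps\Delta\gtrsim(\eps n)^2$, and $2\le d-\frac12$ for $d\ge3$.

\emph{Case $s<\eps/2$.} Now $|\lambda_i|\le e^{-\eps/2}\le1-\eps/4$, so Lemma~\ref{gap} applies with $\tau=\eps n/4$. Together with~\eqref{sqrt}, it provides $1\le B\lesssim1$ such that
\[
j\le B\Delta(\alpha+\alpha'j^2/n^2)\qquad\text{for all even }j\in[0,n].
\]
Choose an even $j\in[2B\alpha\Delta,4B\alpha\Delta]$. If $j>n$, then $\Delta\gtrsim n/\alpha$. Otherwise $j/2\le B\Delta\alpha'j^2/n^2$, so $n^2\le8B^2\alpha\alpha'\Delta^2$. Thus
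\[
\eps\Delta\gtrsim\min\{\tau/\alpha,\ \tau^{d-1/2}\}.
\]
In general $\tau/\alpha\ge\tau^{2m}$ and $2m\le2^m$, which gives statement 1. For a real spectrum $\alpha=1$, which gives statement 2.
\end{proof}

\begin{proof}[Proof of statement 3]
Statement 1 gives $\eps\Delta\ge c_d$. This suffices if $N<2d$, since then $\kappa<2d$. Let $N\ge2d$. If $s<\eps/2$, Lemma~\ref{gap} applies with $n=N$ and $\tau=1/4$. It gives $1-\eta^2\le C_d\eta^2$, that is, $s\Delta\ge c_d$. So in all cases $\eps/s\le C_d(1+\eps\Delta)$.

Consider the points $x_k$ for which $k\le N$ is a multiple of $\lceil1/s\rceil$. There are at least $sN/2$ of them, all in the unit ball. By Lemma~\ref{orbit}, their mutual distances are at least $r^\Delta/2$. Comparing volumes gives $sN/2\le(1+4r^{-\Delta})^d\le5^de^{d\eps\Delta}$. Hence $\kappa=(\eps/s)\,sN\le C_de^{(d+1)\eps\Delta}$. We take logarithms and use $\eps\Delta\ge c_d$ again.
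\end{proof}

\section{Examples That Attain the Bound}
\label{examples}
All the instances below are produced by the same lemma.

\begin{lemma}
\label{build}
Let $T$ be a contraction of a Euclidean space of dimension $d$. Let $A=rT$ with $0<r<1$ and $\rho(A)=e^{-\eps}$. Let $|x|,|y|\le1$ and $w_k=\langle A^kx,y\rangle$. Suppose that, for some reals $0\le h\le N$ and $h'\ge0$,
\[
w_{2N}\ge r^{2N+h'},\qquad w_k<w_{2N}\quad(0\le k<2N-h).
\]
Then some instance with matrix $A$ and linear objective has $\kopt=N$ and overshoot at most $1+h+h'$.
\end{lemma}
\begin{proof}
The smallest maximizer $M$ of $(w_k)$ satisfies $M\ge2N-h\ge N$. In orthonormal coordinates take $\xin=\{A^{M-N}x\}$, $Q=0$, $q=y$ and the certificate $(\Id,0)$. Then $\kopt=N$ and $\nu_N\ge w_{2N}$. For $j>N+h+h'$ we have $H_{\Id,0}(\|A\|^j)\le r^{M-N+j}<r^{2N+h'}\le\nu_N$.
\end{proof}

Appending a zero block to $T$ preserves the hypotheses, so each construction also works in all higher dimensions.

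\subsection{Rotations on Nested Scales}
We call a convex combination $g(u)=\sum_{i=1}^mp_i\cos\theta_iu$ a \emph{mixture of $m$ cosines}.

\begin{lemma}
\label{nested}
Let $m\ge1$ and $a,U>0$ with $2aU\le1$. Put $J=(2aU)^{2^m}/(4a)$. Some mixture $g$ of $m$ cosines satisfies $g(u)\le1-au$ on $[J,U]$.
\end{lemma}
\begin{proof}
Put $u_0=U$ and $u_i=2^{i-1}au_{i-1}^2$. Then $2^{i+1}au_i=(2aU)^{2^i}$, so the $u_i$ decrease and $u_m\le J$. Take $\theta_i=\pi/u_{i-1}$ and weights $p_i\ge2^{-i}$. We use $1-\cos\pi v\ge2v^2$ on $[0,1]$. For $u\in[u_i,u_{i-1}]$, this gives $1-g(u)\ge2^{1-i}u^2/u_{i-1}^2\ge au$.
\end{proof}

\begin{proposition}
\label{rotex}
Let $d\ge2$ and $m=\lfloor d/2\rfloor$.
\begin{enumerate}
\item If $0\le J\le N$ and a mixture $g$ of $m$ cosines satisfies $g(u)<e^{-\eps u}$ on $(J,2N]$, then $W_d(N,\eps)\le1+J$.
\item If $\kappa\le1/4$, then $W_d(N,\eps)\le1+\eps^{-1}(4\kappa)^{2^m}$.
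\item For all $\kappa$, $W_d(N,\eps)\le1+\eps^{-1}(2+\ln\max\{1,\kappa\})$.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Lemma~\ref{build} with $r=e^{-\eps}$.

(\emph{1}) Let $T$ be the direct sum of the plane rotations of angles $\theta_i$. Let $y$ have blocks $(\sqrt{p_i},0)$, and let $x=T^{-2N}y$. Then $w_{2N-u}=r^{2N}e^{\eps u}g(u)$, and we take $h=J$, $h'=0$.

(\emph{2}) Use Lemma~\ref{nested} with $a=\eps$ and $U=2N$. Then $J=(4\kappa)^{2^m}/(4\eps)\le N$ and $g(u)\le1-\eps u<e^{-\eps u}$ on $[J,2N]$.

(\emph{3}) Let $T$ be the rotation of angle $\theta=\pi/(2N)$, and let $h=\min\{N,\lceil1/\eps\rceil\}\le2/\eps$. Choose unit vectors with $w_k=r^k\sin(\theta(k-2N+h))$. Then $w_k<0$ for $k<2N-h$, and $w_{2N}\ge r^{2N}h/N$. We take $h'=\eps^{-1}\ln(N/h)\le\eps^{-1}\ln\max\{1,\kappa\}$.
\end{proof}

\subsection{A Single Jordan Block}
In dimensions $3$ and $5$, a nondiagonalizable matrix does better than these rotations.

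\begin{proposition}
\label{jordan}
If $d\ge2$ and $\kappa\le\kappa_d$, then $W_d^{\rr}(N,\eps)\le1+C_d\,\eps^{-1}\kappa^{d-1/2}$.
\end{proposition}
\begin{proof}
The constants $c_1,C_1,C_2$ below depend only on $d$, and $\kappa$ is small in terms of $d$. Put
\[
J=\eps^{-1}\kappa^{d-1/2},\qquad s=\eps^2J\le\eps/2,\qquad r=e^{-s},\qquad\lambda=e^{s-\eps}.
\]
Consider the space of real sequences $(p(k)\lambda^k)_{k\ge0}$, where $p$ is a polynomial of degree less than $d$, with the $\ell^2$ norm. The backward shift $T$ is a contraction of this space. It has one Jordan block, with eigenvalue $\lambda$, so $\rho(rT)=e^{-\eps}$. Let $x$ be the unit vector with entries $x(k)=Z^{-1}\binom{k+d-1}{d-1}\lambda^k$, where $Z>0$, and let $y=T^{2N}x$.

The generating function of $x$ is $Z^{-1}(1-\lambda z)^{-d}$. For $|\phi|\le\pi$, $|1-\lambda e^{\ii\phi}|$ is comparable to $\eps+|\phi|$. Hence $Z^2\asymp_d\eps^{1-2d}$. Since $\binom{k+d-1}{d-1}\le(k+1)^{d-1}$,
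\[
1-|y|^2=\sum_{k<2N}x(k)^2\le C_1\kappa^{2d-1}=C_1sJ\le\tfrac12 .
\]
Thus $w_{2N}=r^{2N}|y|^2\ge r^{2N+2C_1J}$.

Let $u$ be an integer in $[0,2N]$. As the entries of $x$ are positive,
\[
\langle T^{2N-u}x,y\rangle\le\sum_{k\ge0}x(k)x(k+u)
=1-\int_{-\pi}^{\pi}\frac{1-\cos u\phi}{Z^2|1-\lambda e^{\ii\phi}|^{2d}}\frac{d\phi}{2\pi}
\le1-c_1\eps^2u^2 .
\]
For the last step, restrict the integral to $|\phi|\le\eps$, where $|u\phi|\le2\kappa\le\pi$. Since $\eps^2=s/J$, we obtain $w_{2N-u}\le r^{2N-u+c_1u^2/J}$. Choose $C_2$ such that $c_1v^2-v>2C_1$ for $v>C_2$. Then $w_{2N-u}<w_{2N}$ for $u>C_2J$. Finally $C_2J=C_2\kappa^{d-3/2}N\le N$, so Lemma~\ref{build} applies with $h=C_2J$ and $h'=2C_1J$.
\end{proof}

\subsection{Proofs of the Main Results}
\begin{proof}[Proof of Theorem~\ref{main}]
Take a convex instance with $\kopt=N$ and a certificate $(P,t)$. On $\rr^d$ put $|u|=\|u\|_P/\sqrt{\mu(P)}$. Let $r=\|A\|_P$ and $K=\mathbf K(N,P,t)$, and choose $x\in\xin$ with $f(A^Nx)=\nu_N$. The set $\mathcal C=\{f<\nu_N\}$ is open and convex. It contains $A^kx$ for $k<N$ but not $A^Nx$. By~\eqref{fH}, it contains the closed ball of radius $r^K$. So Theorem~\ref{geom} applies.

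For the upper bound in statement 1 with $\kappa$ below a small absolute constant, use Proposition~\ref{rotex}(2) if $d\notin\{3,5\}$ and Proposition~\ref{jordan} if $d\in\{3,5\}$. For the remaining $\kappa\le1$, use Proposition~\ref{rotex}(3) and enlarge $C$. The lower bound is Theorem~\ref{geom}(1).

Recall that $W_d\ge1$. For $\kappa\le1$, statement 2 follows from statement 1. For $\kappa\ge1$, it follows from Theorem~\ref{geom}(3) and Proposition~\ref{rotex}(3). Statement 3 follows from Theorem~\ref{geom}(2) and Proposition~\ref{jordan}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{exact}]
(\emph{1}) For small $\eps$, Theorem~\ref{main}(2) excludes $W_d=1$ when $\kappa\ge1$. By Theorem~\ref{main}(1), $W_d=1$ then requires $\kappa\le d^C\eps^{1/\beta_d}$. Conversely, if $C\kappa<\eps^{1/\beta_d}$, the integer $W_d$ is less than $2$.

(\emph{2}) If $W_d(N,\kappa/N)=1$, Theorem~\ref{geom}(1) gives $N/\kappa\le(d^C/\min\{1,\kappa\})^{\beta_d}$. As $\beta_d\le2^{d/2}$, this forces $d\ge(2-o(1))\log_2\log_2N$.

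For the converse, put $\eps=\kappa/N$, $p=e^{-2\kappa}/2$, $a=\eps/p$ and $U=1/(4a)=pN/(4\kappa)$. Let $m_1\ge1$ be the least integer with $2^{2^{m_1}}>U$. Lemma~\ref{nested} gives a mixture $g_1$ of $m_1$ cosines with $g_1(u)\le1-au$ on $[J,U]$, where $J=2^{-2^{m_1}}U<1$. The function $g_0(u)=\cos^{2L}(\pi u/(4N))$ is a mixture of $L+1$ cosines. We choose $L$, depending only on $\kappa$, so that $g_0(u)<p$ whenever $U\le u\le2N$.

Let $g=(1-p)g_0+pg_1$. On $[J,U]$ we have $g(u)\le1-\eps u<e^{-\eps u}$. For $U\le u\le2N$ we have $g(u)<2p\le e^{-\eps u}$. By Proposition~\ref{rotex}(1), $W_d=1$ for $d=2(m_1+L+1)=2\log_2\log_2N+O(1)$.
\end{proof}

\section{Comparison with Related Settings}
\label{comparison}
\subsection{Concave Objectives}
The lower bound fails without convexity: in dimension two, the rank can be exact for all $N$ and $\eps$.

\begin{example}
Let $R$ be the plane rotation of angle $\pi/(2N)$. Take $A=e^{-\eps}R$, $\xin=\{R^{-N}e_1\}$ and $f(u)=u_1-Lu_2^2$. For $k<N$ the second coordinate of the state is nonzero, so $\nu_k<0$ when $L$ is large. Moreover $\nu_N=e^{-\eps N}$. The certificate $(\Id,0)$ has $H_{\Id,0}(z)=z$. Hence $\kopt=N$ and $\mathbf K(N,\Id,0)=N+1$.
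\end{example}

\subsection{Maximal Admissible Sets}
Let $\mathbb X$ be a convex constraint set with $0$ in its interior, and let $O_k=\{x:A^jx\in\mathbb X\text{ for }0\le j\le k\}$. The admissibility index $t^*$ is the least $k$ with $O_k=\bigcap_jO_j$. Let $V$ be a positive definite quadratic form such that
\[
V(Au)\le\varsigma V(u),\qquad\{V\le r_1\}\subset\mathbb X,\qquad O_{d-1}\subset\{V\le r_2\},
\]
where $\varsigma<1$ and $r_1,r_2>0$. The level set bound of~\cite[Theorem 5]{ok} has the form $t^*\le\bar t:=\lfloor\ln(r_1/r_2)/\ln\varsigma\rfloor$.

\begin{corollary}
Suppose that $\rho(A)=e^{-\eps}$ with $0<\eps\le1$, and that $t^*\ge d\ge2$. For every choice of $V,\varsigma,r_1,r_2$ as above,
\[
\bar t+1-t^*\ge c_d\,\eps^{-1}\ln\bigl(1+(\eps t^*)^{\beta_d}\bigr).
\]
\end{corollary}
\begin{proof}
Choose $x\in O_{t^*-1}\setminus O_{t^*}$, so that $x\in O_{d-1}$. Apply Theorem~\ref{geom} with $|u|^2=V(u)/r_2$, $r=\sqrt\varsigma$, $\mathcal C=\mathbb X$, $N=t^*$ and $K=\bar t+1$. The last hypothesis holds because $\varsigma^Kr_2<r_1$.
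\end{proof}

\section{Conclusion and Future Works}
\label{conclusion}
For convex objectives and spectral radius in $[1/e,1)$, we have found, up to factors depending on the dimension, how close a quadratic Lyapunov rank can come to the peak time. A better algorithm for choosing the Lyapunov matrix cannot cross this limit. Since $W_d$ is a best case, the overshoot of a given instance may be much larger.

Two questions remain. The first is whether the factor $d^C$ in Theorem~\ref{main} can be replaced by an absolute constant. The second is how the exponent $\beta_d$ changes when polynomial Lyapunov functions of a fixed higher degree are allowed.

\end{document}
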